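# When can more classifiers replace more data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembling is often proposed as a way to keep improving accuracy once the training set of a single model can no longer grow. In this paper, we characterize the binary hypothesis classes for which this is possible. We ask when the majority vote of $N$ independently trained classifiers, each seeing a fixed number $n$ of examples, can reach arbitrarily small error, uniformly over data distributions. (1) We introduce the *reversal dimension* of a class and prove that it decides the question for noiseless labels. If it is finite, a constant $n$ suffices and the error decays polynomially in $N$. If it is infinite, every training rule has error at least of order $1/(n\min\{n,1+\log N\})$. Boxes and unions of boundedly many intervals fall on the first side, and linear classifiers in the plane fall on the second. (2) If the individual classifiers must also be accurate, the deciding quantity is the star number. (3) Under bounded label noise, it is the Littlestone dimension.

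## 1 Introduction

When a single classifier is not accurate enough, one can train it on more data, or train more classifiers and let them vote. The second option is attractive when the data available to each training run is limited, since the runs need not communicate. It is therefore natural to ask how far the number of classifiers can stand in for the size of their training sets.

Kim, Hodgkinson, Theisen and Mahoney [KHTM24] ask how many classifiers are needed to reach a desired level of performance. They bound the majority vote error rate of a given ensemble through its average error rate, disagreement and polarization, and they extrapolate these quantities from three classifiers to many. The resulting curves level off at a positive error rate. Such an analysis cannot tell whether the plateau comes from the way the classifiers were trained or from the learning problem itself.

Our goal is to settle this for every binary hypothesis class. We allow any randomized training rule, and give each classifier its own independent sample of size $n$. Our contributions are as follows.

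1. We introduce the **reversal dimension** (Definition 3) and prove a **dichotomy for ensembling** (Theorem 1). When the dimension is finite, polynomially many classifiers in $1/\varepsilon$ reach error $\varepsilon$ with a constant $n$. Otherwise, exponentially many in $1/(n\varepsilon)$ are necessary, and no number suffices once $\varepsilon$ is below a constant multiple of $n^{-2}$ (Corollary 1).

2. We determine when this can be done with **individually accurate classifiers**: exactly when the star number is finite (Theorem 2). For all other classes, a successful ensemble must, on some distribution, consist of classifiers that are barely better than a coin flip.

3. We prove a second dichotomy under **bounded label noise** (Theorem 3). For every positive noise bound below $1/2$, classifiers can replace data exactly when the Littlestone dimension is finite.

Section 2 sets up notation and reviews earlier work. Sections 3, 4 and 5 present the three characterizations, and Section 6 discusses their scope. The proofs are in the appendix.

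## 2 Preliminaries

In this section, we fix the model and summarize what was previously known about it.

### 2.1 Notations

Features lie in a countable set $\mathcal X$ and labels in $\{-1,1\}$. Countability serves only to avoid questions of measurability, and geometric examples are taken over the rationals. Let $\mathcal H$ be a nonempty class of classifiers.

For $\beta\in(0,1]$, let $\mathcal P_\beta(\mathcal H)$ be the set of distributions $\mathcal D$ of $(X,Y)$ for which some **target** $h^*\in\mathcal H$ satisfies
$$h^*(X)\,\mathbb E[Y\mid X]\ge\beta\quad\text{almost surely.}$$
The case $\beta=1$ is the noiseless, or realizable, case. For $\beta<1$, each label may be flipped with a probability that depends on $X$ and is at most $(1-\beta)/2$. For $V\subset\mathcal X$, we write $\mathcal D(V)$ for $\mathbb P_{\mathcal D}(X\in V)$.

A **training rule** with sample size $n$ is a randomized map from $n$ labeled examples to a classifier, which need not belong to $\mathcal H$. Applied to $S\sim\mathcal D^n$, it produces a distribution $\rho$ over classifiers. As in [KHTM24], we use
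$$L(h)=\mathbb P_{\mathcal D}(h(X)\ne Y),\qquad D(h,h')=\mathbb P_{\mathcal D}(h(X)\neq h'(X)),\qquad W_\rho(x,y)=\mathbb P_\rho(h(x)\ne y)$$
for the error rate, the disagreement and the point-wise error rate.

Let $h_N^{\mathrm{MV}}$ be the majority vote of $N$ independent draws from $\rho$, with ties broken by a fair coin. The best guarantee available with $N$ classifiers is
$$\mathcal R_\beta(\mathcal H,n,N)=\inf_{\text{training rules}}\ \sup_{\mathcal D\in\mathcal P_\beta(\mathcal H)}\ \mathbb E\big[L(h_N^{\mathrm{MV}})-L(h^*)\big].$$
The rule may depend on $N$, but not on $\mathcal D$. For every classifier $h$,
$$\beta\,\mathcal D(h\ne h^*)\le L(h)-L(h^*)\le\mathcal D(h\ne h^*).\tag{1}$$

**Definition 1.** *Classifiers can replace data* for $\mathcal H$ at level $\beta$ if, for some fixed $n$, we have $\mathcal R_\beta(\mathcal H,n,N)\to0$ as $N\to\infty$.

### 2.2 Earlier bounds on the majority vote error rate

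One line of work takes $\rho$ as given. For two labels,
$$\mathbb E_{\mathcal D}[W_\rho^2]=\mathbb E_\rho[L(h)]-\tfrac12\mathbb E_{\rho^2}[D(h,h')].\tag{2}$$
The error rate of the $\rho$-weighted vote is at most $4$ times this quantity [MLIS20], and at most twice it for competent ensembles [TKY+23]. In [KHTM24], the constant is replaced by the polarization $\eta_\rho=\mathbb P_{\mathcal D}(W_\rho>1/2)/\mathbb E_{\mathcal D}[W_\rho^2]$. The convergence of a finite vote to its limit is studied in [Lop20].

A second line of work chooses the training rule. For VC dimension $d\ge2$ and $n\ge d$, the results of [EHKV89, Han16a] give
$$\frac{c\,d}{nN}\le\mathcal R_1(\mathcal H,n,N)\le\frac{C\,d}{n}.$$
Three independently trained interpolating classifiers from $\mathcal H$ already attain the upper bound [AHLZ24, RZ26]. These results leave open whether further classifiers help.

Voting with one example per classifier can be consistent for each fixed distribution [PKP06], but without a uniform rate. Special classes, including intersection-closed ones, admit one-round distributed learners [BBFM12]. Related limits are known for non-adaptive statistical queries [DF19] and for queries on tuples of examples [FG17]. Those models differ from ours in that a vote may depend on the test point. We know of no earlier characterization of the classes in Definition 1.

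## 3 The Reversal Dimension of a Class

In this section, we introduce the quantity that governs the noiseless case. We give examples on both sides and then state the main theorem.

For words $w,v$ over $[q]=\{1,\dots,q\}$, let $|w\wedge v|$ be the length of their longest common prefix.

**Definition 2 (Reversal tree).** Let $y\in\{-1,1\}$. A *$y$-tree* of width $q$ and depth $j\ge0$ consists of points $x_v$, indexed by the words of length $j$, and classifiers $h_w$, indexed by the words of length at most $j$, such that
$$h_w(x_v)=y\,(-1)^{|w\wedge v|}.$$
The points $x_v$ are its *leaves*.

The root classifier gives every leaf the label $y$. The leaves form $q$ blocks, and the label of any one block can be reversed while the others stay fixed. Inside the reversed block, any one of $q$ sub-blocks can be reversed again, and so on. A tree contains trees of the same sign and of every smaller width and depth.

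**Definition 3 (Reversal dimension).** The *reversal dimension* $\operatorname{rev}(\mathcal H)$ is the supremum of all $q$ for which there is a $(+1)$-tree of width $q$ and depth $q$ with classifiers in $\mathcal H$. It is $0$ if there is no such $q$.

**Example 1.** The following classes have finite reversal dimension.

- **Case 1.** *The positive sets are closed under intersection and have VC dimension $d$, as for axis-parallel boxes.* In a $(+1)$-tree of depth $1$, intersections of the positive sets shatter the leaves. Hence $\operatorname{rev}(\mathcal H)\le d$.

- **Case 2.** *Unions of $k$ intervals on the line.* In a tree of width at least $3$, descend at each step into a block containing neither the leftmost nor the rightmost leaf of the current block. After $j$ steps, the classifier reached has at least $2j$ sign changes. Hence $\operatorname{rev}(\mathcal H)\le\max\{k,2\}$.

**Example 2.** Half-planes have infinite reversal dimension. Use classifiers that are positive above a non-vertical line, with no leaf on any of the lines. Trees of depth $0$ exist for both signs. Given a $(-y)$-tree of depth $j-1$, make $q$ copies of it using the affine maps
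$$(u,v)\mapsto\big(i+\theta u,\ y(i^2+2i\theta u)+\theta^2v\big),\qquad i\in[q].$$
These maps preserve the relation "above". As $\theta\downarrow0$, the leaves of copy $i$ converge to $(i,yi^2)$, and its lines converge to the tangent of the parabola $v=yu^2$ at that point. For small $\theta$, every classifier of copy $i$ therefore gives the label $y$ to the leaves of all other copies. Adding a distant horizontal line as the root gives a $y$-tree of depth $j$.

**Theorem 1 (Dichotomy for ensembling).** *Let $\mathcal H$ be any class.*

*(a) If $\operatorname{rev}(\mathcal H)<\infty$, there are $n_0$ and $C,c>0$, depending only on $\operatorname{rev}(\mathcal H)$, such that*
$$\mathcal R_1(\mathcal H,n_0,N)\le C\,N^{-c}\qquad\text{for all }N.$$
*The classifiers can be taken to interpolate their training data.*

*(b) If $\operatorname{rev}(\mathcal H)=\infty$, then, for an absolute constant $c_0>0$,*
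$$\mathcal R_1(\mathcal H,n,N)\ge\frac{c_0}{n\,\min\{n,\,1+\log N\}}\qquad\text{for all }n,N\ge1.$$

*In particular, classifiers can replace data in the noiseless case if and only if $\operatorname{rev}(\mathcal H)<\infty$.*

The proof is given in Appendices A.2 and A.3. For (a), we show that a bounded number of examples can select a region in which the remaining classifiers form only shallower trees. Votes cast inside such regions overrule a weak default vote, and the construction recurses. For (b), we repeatedly add a little probability mass to ever smaller blocks around a test point. A rule that responds correctly to these additions must keep increasing the size of its mean vote, which is impossible because votes are bounded.

**Corollary 1 (Number of classifiers).** *Let $N(n,\varepsilon)$ be the least $N$ with $\mathcal R_1(\mathcal H,n,N)\le\varepsilon$. Exactly one of the following holds.*

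1. *For some fixed $n$, $N(n,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*
2. *For all $n$ and $\varepsilon$, $N(n,\varepsilon)\ge\exp\big(c_0/(n\varepsilon)-1\big)$. Moreover, $N(n,\varepsilon)=\infty$ whenever $\varepsilon<c_0/n^2$.*

**Remark.** Beating the bound in Theorem 1(b) for a single pair $(n,N)$ thus forces the first alternative. By Example 2, the second alternative holds for every model family that can represent all half-planes, which includes the usual neural networks with at least two real inputs. The conclusion applies to every way of training the classifiers.

## 4 Accuracy-Restricted Ensembles

In this section, we ask whether the members of the ensemble can also be accurate on their own. This is the regime in which bounds based on (2) are informative.

The **star number** $\mathfrak s$ of $\mathcal H$ [HY15] is the supremum of all $k$ for which there are points $x_1,\dots,x_k$ and classifiers $h_0,\dots,h_k\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. By keeping the points with the more frequent label under $h_0$, we see that $\mathfrak s=\infty$ exactly when $\mathcal H$ has arbitrarily wide reversal trees of depth one.

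**Theorem 2.** *Consider the noiseless case.*

*(a) Let $\mathfrak s<\infty$ and $n\ge\max\{1,2\mathfrak s\}$. There is an interpolating training rule such that, on every $\mathcal D\in\mathcal P_1(\mathcal H)$,*
$$\mathbb P_{\mathcal D}(W_\rho>1/2)=0,\qquad\mathbb E_\rho[L(h)]\le\frac{\mathfrak s}{2(n+1)},\qquad\mathbb E[L(h_N^{\mathrm{MV}})]\le C\,N^{-1/(4n)},$$
*where $C$ is an absolute constant.*

*(b) Let $\mathfrak s=\infty$ and $0<\varepsilon\le1/3$. Suppose that, for some $N$, a rule with sample size $n$ has $\mathbb E[L(h_N^{\mathrm{MV}})]\le\varepsilon$ on all of $\mathcal P_1(\mathcal H)$. Then, on some $\mathcal D\in\mathcal P_1(\mathcal H)$,*
$$W_\rho\ge\tfrac12-4n\varepsilon\quad\text{almost surely.}$$

The proof is given in Appendix A.4. It follows that classifiers with average error rate bounded away from $1/2$ can replace data if and only if $\mathfrak s<\infty$.

**Remark.** Consider the ensembles of Theorem 1(a) for a class such as boxes, where $\mathfrak s=\infty$. On the distributions in Theorem 2(b), the quantity (2) is at least $1/4-o(1)$, while the majority vote error rate and the polarization tend to $0$. No bound that multiplies (2) by a fixed constant can detect this gain.

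## 5 A Law for Ensembling under Label Noise

In this section, we show that any amount of bounded noise changes the deciding quantity.

The **Littlestone dimension** is defined recursively. It is $-1$ for the empty class and at least $0$ otherwise. It is at least $j+1$ if some point splits the class, according to its label, into two subclasses of dimension at least $j$.

**Theorem 3.** *Let $\mathcal H$ be any class and let $0<\beta<1$.*

*(a) If $\mathcal H$ has finite Littlestone dimension, there are $n_0$ and $C,c>0$, depending on $\mathcal H$ and $\beta$, such that $\mathcal R_\beta(\mathcal H,n_0,N)\le CN^{-c}$ for all $N$.*

*(b) Otherwise,*
$$\mathcal R_\beta(\mathcal H,n,N)\ge\frac{c_0\,\beta(1-\beta)^2}{n\,\min\{n,\,1+\log N\}}\qquad\text{for all }n,N\ge1.$$

The proof is given in Appendices A.3 and A.5. The table shows whether classifiers can replace data for some standard classes.

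| Class | Noiseless, accurate members | Noiseless, any members | Bounded noise |
|---|---|---|---|
| Thresholds on the line | yes | yes | no |
| Singletons | no | yes | yes |
| Boxes; unions of $k$ intervals | no | yes | no |
| Half-planes | no | no | no |

## 6 Discussion and Conclusion

We have determined when a plateau in the majority vote error rate is forced by the learning problem. For noiseless labels, the only obstruction is a family of nested reversals of unbounded width and depth. Reversals of depth one already obstruct ensembles of accurate classifiers, and under noise long chains of thresholds suffice.

The results are worst-case over distributions, and they concern hard votes of classifiers trained on independent samples. The positive results are existence statements. If $\operatorname{rev}(\mathcal H)<q$, our proof gives $n_0=q^{O(q)}$ and a very small exponent $c$, with no claim of computational efficiency.

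Three questions remain open: the best exponent for a given class, the characterization under arbitrary label noise, and whether other ways of combining votes move the boundary in Theorem 1.

## References

[AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

[BE81] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.

[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

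[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[EW10] R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

[FG17] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

[Han16a] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[Han16b] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

[HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[KHTM24] H. Kim, L. Hodgkinson, R. Theisen, M. W. Mahoney. How many classifiers do we need? *NeurIPS*, 2024.

[Lop20] M. E. Lopes. Estimating a sharp convergence bound for randomized ensembles. *J. Statistical Planning and Inference*, 2020.

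[MLIS20] A. R. Masegosa, S. S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

[MS14] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Trans. AMS*, 2014.

[PKP06] J. B. Predd, S. R. Kulkarni, H. V. Poor. Consistency in models for distributed learning under communication constraints. *IEEE Trans. Information Theory*, 2006.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[RZ26] D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[TKY+23] R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, M. W. Mahoney. When are ensembles really effective? *NeurIPS*, 2023.

## A Proofs of the main results

### A.1 Standard facts and a reduction

We use the following two known results.

**Fact 1 (Uniform convergence; see [DL01, Chapters 3–4]).** There is an absolute constant $C_1$ with the following property. Let $\mathcal F$ be a family of sets of VC dimension at most $d$, where $d\ge1$, and let $\hat\mu$ be the empirical distribution of $k$ independent draws from $\mu$. Then
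$$\mathbb E\sup_{F\in\mathcal F}|\hat\mu(F)-\mu(F)|\le C_1\sqrt{d/k}.$$

**Fact 2 (Shelah, Hodges; see [ALMM19]).** A class has infinite Littlestone dimension if and only if, for every $M$, there are points $x_1,\dots,x_M$ and classifiers $h_0,\dots,h_M$ in the class with $h_i(x_l)=1$ exactly when $l>i$.

A **score** of order $n$ is a bounded real function $\phi(S,x)$ of $n$ labeled examples and a point. Its **mean** is $m_{\mathcal D}(x)=\mathbb E_{S\sim\mathcal D^n}[\phi(S,x)]$.

**Lemma 1.** *Fix $n$ and $\kappa\ge1$. Suppose that, for each $\varepsilon\in(0,1/2]$, there is a score of order $n$ with $|\phi|\le\varepsilon^{-\kappa}$ and*
$$\mathbb E_{\mathcal D}\big[(1-h^*(X)\,m_{\mathcal D}(X))_+\big]\le\varepsilon\qquad\text{for all }\mathcal D\in\mathcal P_\beta(\mathcal H).\tag{3}$$
*Then $\mathcal R_\beta(\mathcal H,n,N)\le CN^{-1/(4\kappa)}$. If $\beta=1$, the classifiers can be taken to interpolate.*

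*Proof.* Put $M=\varepsilon^{-\kappa}$. Draw $\xi$ uniformly from $[-M,M]$ and output $h(x)=\operatorname{sign}(\phi(S,x)-\xi)$. Then $\mathbb E[h(x)]=m_{\mathcal D}(x)/M$.

By (3), we have $h^*m_{\mathcal D}\ge1/2$ outside a set of mass at most $2\varepsilon$. By Hoeffding's inequality and (1), the expected excess error is at most $2\varepsilon+\exp(-N/(8M^2))$. Take $\varepsilon=N^{-1/(4\kappa)}$. If this exceeds $1/2$, the claim is trivial.

If $\beta=1$, correcting $h$ on its training points can only turn wrong votes into right ones. ∎

### A.2 Proof of Theorem 1(a)

Fix an integer $q\ge2$ with $q>\operatorname{rev}(\mathcal H)$. All trees in this subsection have width $q$. A shattered set of size $q^q$ would carry a $(+1)$-tree of depth $q$, so the VC dimension is at most $d:=q^q$. Let $k$ be the least integer with
$$C_1\sqrt{d/k}\le\tfrac14\,q^{-2q}.\tag{4}$$

For $\mathcal G\subset\mathcal H$ and $V\subset\mathcal X$, call $(\mathcal G,V)$ **$(y,j)$-free** if there is no $y$-tree of depth $j$ with classifiers in $\mathcal G$ and leaves in $V$. We assume that $\mathcal X$ is finite until the last step of the proof.

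The first lemma is the main step. It lowers the depth using $k$ examples, while retaining half of any distribution whose labels are all $y$.

**Lemma 2.** *Let $(\mathcal G,V)$ be $(y,j)$-free, where $1\le j\le q$. For $T\in V^k$, put $\mathcal G_T=\{h\in\mathcal G: h=y\text{ on }T\}$. There is a randomized map $T\mapsto V_T\subset V$ such that:*

1. *$(\mathcal G_T,V_T)$ is always $(-y,j-1)$-free.*
2. *Let $\mu$ be any distribution on $V$ such that some member of $\mathcal G$ equals $y$ on its support. If $(T,X)\sim\mu^{k+1}$, then $\mathbb P(X\in V_T)\ge1/2$.*

*Proof.* There are finitely many deterministic maps with property 1, and $V_T\equiv\emptyset$ is one of them. By the minimax theorem, it suffices to fix a finitely supported prior on the distributions $\mu$ in property 2, and to find one such map with $\mathbb P(X\in V_T)\ge1/2$ when $\mu$ is drawn from this prior.

For $T$ of probability zero, take $V_T=\emptyset$. For any other $T$, the class $\mathcal G_T$ is nonempty. Let $\bar\mu_T$ be the conditional law of $X$ given $T$, and put
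$$e(T)=\max_{h\in\mathcal G_T}\bar\mu_T(h\ne y).$$
Since $\bar\mu_T=\mathbb E[\mu\mid T]$, Fact 1 and (4) give
$$\mathbb E[e(T)]\le\mathbb E\max_{h\in\mathcal G_T}\mu(h\ne y)\le\tfrac14q^{-2q}.\tag{5}$$

Fix $T$, and consider all $(-y)$-trees $\tau$ of depth $j-1$ with classifiers in $\mathcal G_T$ and leaves in $V$. Each has $\ell=q^{j-1}$ leaves and at most $2\ell$ classifiers. We use the packing argument for weighted covers [BE81]. Choose weights $w_\tau\ge0$ of maximal total $w$, subject to
$$\sum_{\tau:\ x\text{ is a leaf of }\tau}w_\tau\le\bar\mu_T(x)\qquad\text{for all }x\in V.\tag{6}$$
Let $Z$ be the set of points where (6) is an equality. By maximality, every tree has a leaf in $Z$, so $V_T=V\setminus Z$ has property 1. Summing (6) over $Z$ gives $\bar\mu_T(Z)\le\ell w$.

We claim that $w\le2q^2\ell\,e(T)$. Assume $w>0$, fix $h_0\in\mathcal G_T$, and draw trees $\tau_1,\dots,\tau_q$ independently with probabilities $w_\tau/w$. By (6), a fixed $h\in\mathcal G_T$ differs from $y$ on some leaf of $\tau_i$ with probability at most $e(T)/w$.

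Apply this to each $\tau_i$, with $h$ equal to $h_0$ or to a classifier of one of the other trees. This involves at most $q+2\ell q(q-1)\le2q^2\ell$ pairs. If the claim were false, then with positive probability $h_0$ would equal $y$ on all the leaves, and every classifier of each $\tau_i$ would equal $y$ on the leaves of the other trees. Joining $\tau_1,\dots,\tau_q$ under the root $h_0$ would then give a $y$-tree of depth $j$ in $(\mathcal G,V)$, a contradiction.

Thus $\bar\mu_T(Z)\le2q^{2j}e(T)$. By (5), $\mathbb P(X\notin V_T)\le1/2$. ∎

**Lemma 3.** *For $0\le j\le q$, there is $\kappa_j\ge1$, depending only on $j$ and $q$, with the following property. If $(\mathcal G,V)$ is $(y,j)$-free and $\varepsilon\in(0,1/2]$, there is a score of order $jk$ with $|\phi|\le\varepsilon^{-\kappa_j}$ and*
$$\mathbb E_{\mathcal D}\big[\mathbf 1(X\in V)\,(1-h^*(X)m_{\mathcal D}(X))_+\big]\le\varepsilon\qquad\text{for all }\mathcal D\in\mathcal P_1(\mathcal G).$$

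*Proof.* We use induction on $j$, for both signs at once. If $j=0$, every member of $\mathcal G$ equals $-y$ on $V$, so we take $\phi\equiv-y$.

For $j\ge1$, set $\Lambda=4(4/\varepsilon)^k$ and $\varepsilon'=\varepsilon/(2\Lambda)$. Let $T$ be the features of the first $k$ examples, and let $S'$ be the remaining examples. Let $G$ be the event that the first $k$ examples lie in $V$ and have label $y$. On $G$, draw $V_T$ from Lemma 2, and let $\phi'$ be the score of accuracy $\varepsilon'$ that the induction hypothesis supplies for $(\mathcal G_T,V_T)$. Define
$$\phi(S,x)=-y+\Lambda\,\mathbf 1_G\ \mathbb E_{V_T}\big[\mathbf 1(x\in V_T)\,\phi'(S',x)\big].$$
Both $\Lambda$ and $1/\varepsilon'$ are at most a fixed power of $1/\varepsilon$, and hence so is $|\phi|$.

Fix $\mathcal D$ with target $h^*\in\mathcal G$, and let $m'$ be the mean of $\phi'$. Averaging over the first $k$ examples and over $V_T$, put
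$$p(x)=\mathbb P(G,\ x\in V_T),\qquad r(x)=\mathbb E\big[\mathbf 1_G\,\mathbf 1(x\in V_T)\,(1-h^*(x)m'(x))_+\big].$$
On $G$ we have $h^*\in\mathcal G_T$, so $\mathbb E_{\mathcal D}[r(X)]\le\varepsilon'$. Since $h^*m'\ge1-(1-h^*m')_+$, we also have
$$h^*m_{\mathcal D}\ge-yh^*+\Lambda p-\Lambda r.$$
Therefore, on $V$,
$$(1-h^*m_{\mathcal D})_+\le2\cdot\mathbf 1_U+\Lambda r,\qquad U=\{x\in V:h^*(x)=y,\ p(x)<2/\Lambda\}.$$

Suppose that $\mathcal D(U)>0$. The tuple $T$ lies in $U^k$ with probability $\mathcal D(U)^k$, and in that case $G$ holds. Property 2 of Lemma 2, applied to the law of $X$ given $X\in U$, yields
$$2/\Lambda\ge\mathbb E_{\mathcal D}[p(X)\mid X\in U]\ge\mathcal D(U)^k/2.$$
So $\mathcal D(U)\le\varepsilon/4$, and the expectation in the lemma is at most $\varepsilon/2+\Lambda\varepsilon'=\varepsilon$. ∎

*Proof of Theorem 1(a).* The pair $(\mathcal H,\mathcal X)$ is $(+1,q)$-free. For finite $\mathcal X$, Lemma 3 gives (3) with $n_0=qk$ and $\kappa=\kappa_q$. Neither of these depends on $\mathcal X$.

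For countable $\mathcal X$, apply this to an increasing sequence of finite sets exhausting $\mathcal X$, and extend each score by zero. The scores are uniformly bounded, so a subsequence converges pointwise. The limit satisfies (3) for all finitely supported realizable distributions, and hence for all realizable distributions by approximation in total variation. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorems 1(b) and 3(b)

The idea of forcing a bounded polynomial to grow by repeated sign changes is due to Beigel [Bei94]. Our ensembles may fail on some test points, so we track an expected logarithm instead of a maximum. We start with the inequality that controls one step. Here $\arg$ denotes the principal argument.

**Lemma 4.** *Let $0<a\le b/2$. There is a probability measure $\nu$ on $\{s\in\mathbb R:a\le|s|\le b\}$ such that, for every complex polynomial $P$ of degree at most $r$ with no real zero, and every $s_*\in[0,a/4]$,*
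$$\int\log|P|\,d\nu\ \ge\ \log|P(0)|+\frac1\pi\left|\arg\frac{P(s_*)}{P(0)}\right|-\frac{2ra}{b}.$$

*Proof.* For an interval $I=[u,v]$, define $g_I\ge0$ on $\mathbb C$ by
$$\cosh g_I(z)=\frac{|z-u|+|z-v|}{v-u}.$$
This is the Green function of the complement of $I$, with pole at infinity. We use two standard properties [Ran95]. First, $g_I$ decreases when $I$ is enlarged. Second, if $\xi$ has the arcsine law on $I$, then $\mathbb E\log|\xi-z|=\log\frac{v-u}{4}+g_I(z)$.

Take $I=[b^{-2},a^{-2}]$, and let $\nu$ be the law of $\pm\xi^{-1/2}$ with an independent fair sign. For $w\in\mathbb C$,
$$\int\log|1-sw|\,d\nu(s)=\tfrac12\mathbb E\log|1-w^2/\xi|=\tfrac12\big(g_I(w^2)-g_I(0)\big).$$
We have $g_I(0)=\log\frac{b+a}{b-a}\le4a/b$. Write $aw=\cos(\theta+\mathrm i\lambda)$ with $\theta$ real and $\lambda\ge0$. Then $|aw|^2+|1-a^2w^2|=\cosh2\lambda$, so $g_I(w^2)\ge g_{[0,a^{-2}]}(w^2)=2\lambda$. Hence
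$$\int\log|1-sw|\,d\nu(s)\ge\lambda-2a/b.$$

Next, $|\arg(1-s_*w)|\le\pi\lambda$ whenever $1-s_*w\neq0$. This is immediate for $\lambda\ge1$. For $\lambda<1$, we have $|aw|\le\cosh\lambda<2$ and $|\operatorname{Im}(aw)|\le\sinh\lambda\le2\lambda$. So $1-s_*w$ has real part at least $1/2$ and imaginary part at most $\lambda/2$ in absolute value, which gives $|\arg(1-s_*w)|\le\lambda$.

Finally, write $P(s)=P(0)\prod_l(1-sw_l)$ and sum over the factors, using $|\arg(zz')|\le|\arg z|+|\arg z'|$. ∎

*Proof of Theorems 1(b) and 3(b).* Fix a training rule and $N$. Let $\phi(S,x)\in[-1,1]$ be its expected vote at $x$ given $S$, and let $m_{\mathcal D}$ be the mean of $\phi$. Set
$$\delta=\frac1{4N},\qquad q=16nN,\qquad J=\lfloor40\log(8N)\rfloor+1,$$
$$t=\min\{n,\lceil\log(400N)\rceil\},\qquad a=\frac1{1000\sqrt{nt}},\qquad b=\sqrt{\frac t{30n}}.$$
Note that $a\le b/2$ and $b<1$. Let $s_*=a/4$ if $\beta=1$, and $s_*=(1-\beta)a/4$ if $\beta<1$.

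Suppose, for a contradiction, that
$$\mathbb P\big(h_N^{\mathrm{MV}}(X)\ne h^*(X)\big)\le s_*^2/16\qquad\text{for all }\mathcal D\in\mathcal P_\beta(\mathcal H).\tag{7}$$
Refuting (7) proves both statements, by (1) and the bound $t\le7\min\{n,1+\log N\}$.

**Step 1: small margins are rare.** If $h^*(x)m_{\mathcal D}(x)\le2\delta$, each vote at $x$ equals $h^*(x)$ with probability at most $1/2+1/(4N)$. Coupling the $N$ votes with fair coins shows that the majority differs from $h^*(x)$ with probability at least $1/4$. So (7) implies
$$\mathcal D(h^*m_{\mathcal D}\le2\delta)\le s_*^2/4\qquad\text{for all }\mathcal D\in\mathcal P_\beta(\mathcal H).\tag{8}$$

**Step 2: a random sequence of distributions.** Let $\sigma_0=1$, and let $\sigma_1,\dots,\sigma_J$ be fair signs. Let $s_1,\dots,s_J$ have the law $\nu$ of Lemma 4. We also draw a test point $x$, as described next. All these variables are independent. We define nested blocks $B_0\supset\dots\supset B_J$ containing $x$, and functions $f_j,g_j$ on $B_j$.

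- *Case $\beta=1$.* Take a $(+1)$-tree of width $q$ and depth $2J+1$, and let $x$ be a uniform leaf. Let $B_j$ consist of the leaves that share with $x$ their first $2j$ letters if $\sigma_j=1$, and their first $2j+1$ letters if $\sigma_j=-1$. Put $f_j\equiv\sigma_j$ and $g_j\equiv0$.

- *Case $\beta<1$.* Take $q^{J+1}$ ordered points as in Fact 2, and index them by words in lexicographic order. Let $x$ be uniform among them. For $0\le j\le J+1$, let $B_j$ be the interval of points sharing their first $j$ letters with $x$. With $\beta'=(1+\beta)/2$, let $f_j=-\beta'$ to the left of $B_{j+1}$ and $f_j=\beta'$ elsewhere. Put $g_j=\sigma_j\beta'-f_j$.

Write $\langle B,f\rangle$ for the measure that gives mass $(1+yf(z))/(2|B|)$ to each $(z,y)$ with $z\in B$. When $f$ takes values in $[-1,1]$, this is the uniform distribution on $B$ with mean label $f$. Define $\mathcal D_1=\langle B_0,f_0\rangle$ and, for $1\le j\le J$,
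$$\mathcal D_j[s]=(1-s^2)\,\mathcal D_j+s^2\Big\langle B_j,\ f_j+\frac{s_*}{s}g_j\Big\rangle,\qquad\mathcal D_{j+1}=\mathcal D_j[s_j].$$
The measure $\mathcal D_j[s]$ is a polynomial of degree at most two in $s$, with value $\mathcal D_j$ at $s=0$.

For real $|s|\ge a$, we have $|s_*g_j/s|\le(1-\beta)/2$. The mean label $f_j+s_*g_j/s$ then has the sign of $f_j$ and absolute value in $[\beta,1]$. In particular, every $\mathcal D_j$ is a probability distribution. At $s=s_*$, the mean label is constant, with sign $\sigma_j$ and absolute value in $[\beta,1]$.

**Step 3: the vote must follow $\sigma_j$ at $s=s_*$.** Condition on $\sigma_1,\dots,\sigma_j$, on $s_1,\dots,s_{j-1}$ and on $B_j$. This determines $\mathcal D_j[s_*]$, and it leaves $x$ uniform on $B_j$.

Choose $h\in\mathcal H$ as follows. If $\beta=1$, take the classifier of the tree indexed by the prefix that defines $B_j$. If $\beta<1$, take the threshold that equals $-1$ to the left of $B_j$, $\sigma_j$ on $B_j$, and $1$ to the right.

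The distribution $\mathcal D_j[s_*]$ is a mixture of components that are uniform on $B_0,\dots,B_j$. In the last component, $h=\sigma_j$, and the product of $h$ with the mean label is at least $\beta$. In each earlier component, the same inequality holds except on one sub-block containing a fraction $1/q$ of its points.

In each earlier component, relabel that sub-block according to $h$. This gives a distribution $\mathcal D'\in\mathcal P_\beta(\mathcal H)$ with target $h$, within total variation distance $1/q$ of $\mathcal D_j[s_*]$. Consequently,
$$|m_{\mathcal D'}-m_{\mathcal D_j[s_*]}|\le2n/q=\delta/2.$$
Each point of $B_j$ has mass at least $s_*^2/|B_j|$ under $\mathcal D'$. Applying (8) to $\mathcal D'$ and removing the conditioning, we obtain
$$\mathbb P\big(\sigma_j\,m_{\mathcal D_j[s_*]}(x)\ge\tfrac32\delta\big)\ge\tfrac34.\tag{9}$$

**Step 4: reducing the degree.** Extend $m_{\mathcal D}(x)=\sum_S\mathcal D^{\otimes n}(S)\,\phi(S,x)$ to finitely supported complex measures. Then $F(s)=m_{\mathcal D_j[s]}(x)$ is a real polynomial of degree at most $2n$.

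On the circle $|s|=eb$, the $\ell^1$ norm of $\mathcal D_j[s]$ is at most $1+2|s|^2+2|s|s_*\le1+30b^2$. Hence $|F|\le e^{30nb^2}=e^t$ on this circle.

Let $Q$ be the Taylor polynomial of $F$ of degree $2t$ at zero. If $t=n$, then $Q=F$. Otherwise, Cauchy's estimates give $|F-Q|\le e^t\sum_{l>2t}e^{-l}\le e^{-t}\le1/(400N)$ on $[-b,b]$. In both cases,
$$Q(0)=m_{\mathcal D_j}(x),\qquad|F-Q|\le\delta/100\quad\text{on }[-b,b].\tag{10}$$

**Step 5: the mean vote keeps growing.** Define
$$\Psi_j=\mathbb E\log\big|m_{\mathcal D_j}(x)+\mathrm i\delta\big|\in[\log\delta,\ \log2],$$
and put $P=Q+\mathrm i\delta$. This polynomial has no real zero and is independent of $s_j$.

Since $\sigma_j$ is independent of $(\mathcal D_j,x)$, we have $\sigma_jQ(0)\le0$ with probability at least $1/2$. By (9) and (10), we have $\sigma_jQ(s_*)\ge\delta$ with probability at least $3/4$. Both events hold with probability at least $1/4$, and then $|\arg(P(s_*)/P(0))|\ge\pi/4$.

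By (10), $|F+\mathrm i\delta|\ge0.99\,|P|$ on $[-b,b]$. Averaging over $s_j$ with Lemma 4, where $r=2t$, gives
$$\Psi_{j+1}-\Psi_j\ \ge\ \frac1{16}-\frac{4ta}{b}+\log0.99\ =\ \frac1{16}-\frac{4\sqrt{30}}{1000}+\log0.99\ >\ \frac1{40}.$$
Summing over $j$ gives $\Psi_{J+1}-\Psi_1>J/40>\log(8N)=\log(2/\delta)$. This contradicts the range of $\Psi_j$, and so (7) is false. ∎

### A.4 Proof of Theorem 2

Part (a) uses the selective classifier of [EW10], with a coin flip in place of abstention, and a leave-one-out bound from [Han16b], whose short proof we include.

*Proof of (a).* Say that $S$ *determines* $x$ if all members of $\mathcal H$ consistent with $S$ agree at $x$. Output their common label at such points, and one fair random sign at all other points. Let $p(x)$ be the probability that $S\sim\mathcal D^n$ determines $x$. Then $W_\rho=(1-p(X))/2\le1/2$.

Among any $n+1$ realizable examples, those not determined by the other $n$ form a configuration as in the definition of the star number, with $h_0=h^*$. So there are at most $\mathfrak s$ of them. By exchangeability,
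$$\mathbb E_{\mathcal D}[1-p(X)]\le\frac{\mathfrak s}{n+1}\le\frac12,$$
which gives the bound on the average error rate.

Now let $U=\{p<\gamma\}$, and suppose that it has positive mass. Applying the last display to $\mathcal D$ conditioned on $U$ gives $\gamma\ge\mathbb E_{\mathcal D}[p(X)\mid X\in U]\ge\mathcal D(U)^n/2$. By Hoeffding's inequality,
$$\mathbb E[L(h_N^{\mathrm{MV}})]\le(2\gamma)^{1/n}+e^{-N\gamma^2/2}.$$
Take $\gamma=N^{-1/4}$. ∎

*Proof of (b).* Take a $y$-tree of depth $1$ and width $q\ge1/\varepsilon$, with leaves $x_i$ and non-root classifiers $h_i$. Let $\mathcal D$ be uniform on the leaves, with all labels equal to $y$. Let $\mathcal D_i$ be labeled by $h_i$, and let its feature distribution mix the uniform distribution with a point mass at $x_i$ of weight $3\varepsilon$. The total variation distance between $\mathcal D$ and $\mathcal D_i$ is at most $4\varepsilon$.

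Under $\mathcal D_i$, the majority vote is wrong at $x_i$ with probability at most $1/3$. So a single classifier outputs $-y$ there with probability greater than $1/2$. Replacing $\mathcal D_i^n$ by $\mathcal D^n$ changes this probability by at most $4n\varepsilon$. Thus, under $\mathcal D$, we have $W_\rho(x_i,y)\ge1/2-4n\varepsilon$ for every $i$. ∎

### A.5 Proof of Theorem 3(a)

Regard each point as a function on $\mathcal H$, and let $\operatorname{rk}(V)$ be the Littlestone dimension of a set $V\subset\mathcal X$ in this sense. The condition in Fact 2 is symmetric in points and classifiers, up to reindexing. Hence $\operatorname{rk}(\mathcal X)<\infty$. Splitting along this rank is the device behind the stable regularity lemma [MS14].

Let $d$ be the VC dimension of $\mathcal H$, which is finite. Choose $k$ with $C_1\sqrt{(2d+1)/k}\le\beta/32$.

**Lemma 5.** *For each $j\ge0$, there is $\kappa_j\ge1$, depending only on $j$, $k$ and $\beta$, with the following property. If $\operatorname{rk}(V)<j$ and $\varepsilon\in(0,1/2]$, there is a score of order $jk$ with $|\phi|\le\varepsilon^{-\kappa_j}$ and*
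$$\mathbb E_{\mathcal D}\big[\mathbf 1(X\in V)\,(1-h^*(X)m_{\mathcal D}(X))_+\big]\le\varepsilon\qquad\text{for all }\mathcal D\in\mathcal P_\beta(\mathcal H).$$

*Proof.* We use induction on $j$. If $V$ is empty, which covers the case $j=0$, take $\phi=0$.

Otherwise, by the definition of the rank, each $h\in\mathcal H$ has a sign $\sigma(h)$ for which
$$V_h=\{x\in V:h(x)\ne\sigma(h)\}$$
has smaller rank than $V$. The family $\{V_h\}$ lies in the union of two families of VC dimension at most $d$, so it has VC dimension at most $2d+1$. By Fact 1 and Markov's inequality, $k$ independent draws from any distribution $\mu$ satisfy
$$\sup_h|\hat\mu(V_h)-\mu(V_h)|\le\beta/8\quad\text{with probability at least }3/4.\tag{11}$$

Let $T$ be the features of the first $k$ examples, let $\bar Y$ be the average of their labels, and let $S'$ be the remaining examples. Call $T$ *spread* if $T\in V^k$ and no $V_h$ contains more than $\beta k/4$ of its entries. Call $T$ *captured* if some $V_h$ contains all its entries, and in that case fix one such set, denoted $V_T$. Set
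$$\Lambda_0=\frac4\beta\Big(\frac3\varepsilon\Big)^k,\qquad\theta=\frac{\beta\varepsilon}{24(1+\Lambda_0)},\qquad\Lambda=\frac{2(1+\Lambda_0)}{\theta^k},\qquad\varepsilon'=\frac{\varepsilon}{3\Lambda}.$$
Let $\phi_T$ be the score of accuracy $\varepsilon'$ that the induction hypothesis supplies for $V_T$. Define
$$\phi(S,x)=\Lambda_0\,\mathbf 1(T\text{ spread})\,\bar Y+\Lambda\,\mathbf 1(T\text{ captured},\ x\in V_T)\,\phi_T(S',x).$$
This is bounded by a fixed power of $1/\varepsilon$.

Fix $\mathcal D$ with target $h^*$. The mean $m_0$ of the first term does not depend on $x$, and $|m_0|\le\Lambda_0$. For a spread tuple,
$$\sigma(h^*)\,\mathbb E[\bar Y\mid T]\ge\beta(1-\beta/4)-\beta/4\ge\beta/2.$$
Therefore
$$\sigma(h^*)\,m_0\ge\tfrac12\beta\Lambda_0\,\mathbb P(T\text{ spread})\ge0.\tag{12}$$

Let $p(x)=\mathbb P(T\text{ captured},\ x\in V_T)$. As in the proof of Lemma 3, there is a function $r\ge0$ with $\mathbb E_{\mathcal D}[r(X)]\le\varepsilon'$ such that
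$$(1-h^*m_{\mathcal D})_+\le(1-h^*m_0-\Lambda p)_++\Lambda r.\tag{13}$$
The last term contributes at most $\varepsilon/3$. On $V$, the first term vanishes outside the set $U=\{x\in V:p(x)<\theta^k/2\}$.

We claim that $\mathcal D(U\cap V_h)\le\theta$ for every $h\in\mathcal H$. Suppose this set has positive mass, and let $\mu$ be the law of $X$ conditioned on it. A tuple drawn from $\mu^k$ is captured, and by (11) it has $\mu(V_T)\ge7/8$ with probability at least $3/4$. Hence
$$\theta^k/2\ge\mathbb E_\mu[p]\ge\mathcal D(U\cap V_h)^k/2,$$
which proves the claim.

It remains to bound the first term of (13) on the two parts of $U$.

- On $U\cap V_{h^*}$, it is at most $1+\Lambda_0$, so it contributes at most $(1+\Lambda_0)\theta\le\varepsilon/3$.

- On $U\setminus V_{h^*}$, we have $h^*=\sigma(h^*)$, so the term is at most $1$ by (12). If $\mathcal D(U)<\varepsilon/3$, it contributes at most $\varepsilon/3$. Otherwise, $\mathcal D(V_h\mid U)\le3\theta/\varepsilon\le\beta/8$ for all $h$. Then (11) gives $\mathbb P(T\text{ spread})\ge\frac34(\varepsilon/3)^k$, so $\sigma(h^*)m_0\ge1$ by (12), and the term vanishes.

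The three contributions sum to at most $\varepsilon$. ∎

*Proof of Theorem 3(a).* Apply Lemma 5 with $V=\mathcal X$ and $j=\operatorname{rk}(\mathcal X)+1$, and then apply Lemma 1 with $n_0=jk$. ∎
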